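# A Short Derivation of the Asymptotic Distribution of DEA Estimators in Non-parametric Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Simar and Wilson derived the asymptotic distribution of the data envelopment analysis (DEA) efficiency estimator under variable returns to scale. This paper gives a short proof of their theorem for any numbers of inputs and outputs. The observations are iid on a convex, freely disposable production set. At the frontier point of interest, their density has a positive limit and the frontier is twice continuously differentiable with nonsingular Hessian. We write down the density of the optimal basis of the linear program, check that its pointwise limit has mass one, and apply Scheffé's argument. No localization theorem, tail bound or Poisson approximation is needed. The proof also gives convergence in total variation and an explicit limit. Two corrections to the 2006 statement of the theorem are shown to be necessary: a constant is missing from one formula, and nonsingularity of the Hessian must be assumed, since the limit is otherwise degenerate.

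*Key words:* frontier, efficiency, data envelopment analysis, convex hull, Scheffé's lemma.

## 1 Introduction

DEA estimators, which go back to Farrell (1957) and Charnes et al. (1978), measure the efficiency of a firm against the convex, freely disposable hull of a sample. With $p$ inputs, $q$ outputs and a smooth frontier, they converge at the rate $n^{-2/(p+q+1)}$ (Kneip et al., 1998). Gijbels et al. (1999) found the limit distribution for $p=q=1$. The general case is Theorem 2 of Kneip, Simar and Wilson (2006, 2008), hereafter KSW, and it underlies their bootstrap results. All references to statements in KSW are to the 2006 version, which we have not compared with the journal version.

The proof in KSW has four stages. An exchange argument shows that distant observations can be discarded. The observations in a shrinking box are approximated by a Poisson number of uniform points. The box is then enlarged. Finally, separate estimates give continuity of the limit.

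Jeong and Park (2006), for one output, and Jeong (2004), for several, take another route; we rely here on the account in Park et al. (2010). They transform the frontier into an approximate paraboloid and compare the estimator with the convex hull of a uniform sample on a growing region. This shows that a single scale parameter governs the limit, but describes the limit through a second random convex hull. For Poisson samples in a ball, Calka et al. (2013) prove a functional limit theorem using their paraboloid hull process.

An argument that compares the sample with a model near the frontier point has to control the influence of distant observations. The proof below avoids this task. At most one set of $p+q$ observations can be a nondegenerate optimal basis for the convex-hull program, so the density of that basis has mass at most one. The density has a product form, with an easily computed pointwise limit. One change of variables shows that the limit has mass exactly one. No probability is therefore left for configurations involving distant observations, and they never have to be examined. The same change of variables identifies the limit distribution and makes its continuity evident.

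The ingredients have precedents. The product formula is the facet formula of Rényi and Sulanke (1963) and Efron (1965). Koenker and Bassett (1978) obtained the limit law of regression quantiles from the density of an optimal basis; see Smith (1994) and Knight (2001) for linear programming estimators in boundary regression. Kabluchko et al. (2020) prove limit theorems for random polytopes through convergence of densities. The change of variables in Lemma 2, and the weighted simplex it produces, are a special case of those behind the description of β-Delaunay cells in Gusakova et al. (2020, Theorem 4.5). Our contribution is to combine these ideas, with a direct evaluation of the total mass, so that they replace all four stages above. No result from these papers is used in the proofs.

Section 2 sets out the model, and Section 3 proves the theorem. Section 4 explains the two corrections, and Section 5 concludes. The appendix treats singular Hessians and matches our notation with that of KSW.

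## 2 The Statistical Model and the DEA Estimator

Let $p,q\ge1$, and let $\Psi\subset\mathbb R_+^{p+q}$ be the set of feasible input-output pairs. Inequalities between vectors are componentwise. The input efficiency of a pair $(x',y')$ is

$$\theta(x',y')=\inf\{\beta>0\mid(\beta x',y')\in\Psi\}.\tag{2.1}$$

Throughout, $(x,y)$ is a fixed point, $\theta=\theta(x,y)$, and $(\theta x,y)$ is the corresponding frontier point.

**Assumption 1.** *$\Psi$ is closed and convex.*

**Assumption 2.** *If $y'\ne0$, then $(0,y')\notin\Psi$.*

**Assumption 3.** *If $(x',y')\in\Psi$, $x''\ge x'$ and $0\le y''\le y'$, then $(x'',y'')\in\Psi$.*

**Assumption 4.** *The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are iid.*

**Assumption 5.** *They have a density $f$ with support $\mathcal D\subset\Psi$, and $(x,y)$ is interior to $\mathcal D$. The restriction of $f$ to $\Psi$ is continuous and positive at $(\theta x,y)$.*

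**Assumption 6.** *The function $\theta(\cdot,\cdot)$ is twice continuously differentiable near $(x,y)$.*

These are the assumptions of KSW, without strict convexity and with regularity required only locally. Continuity of $f$ at the frontier is taken relative to $\Psi$, which is how KSW use it in their Proposition 1 and equation (A.9). Note that all coordinates of $x$ and $y$ are positive, and that $\theta>0$ by Assumptions 1 and 2.

The DEA estimator of $\Psi$ is

$$\widehat\Psi=\Big\{(x',y')\in\mathbb R_+^{p+q}\ \Big|\ x'\ge\sum_i\alpha_iX_i,\ \ y'\le\sum_i\alpha_iY_i\ \text{ for some }\alpha_i\ge0,\ \sum_i\alpha_i=1\Big\}.\tag{2.2}$$

The estimator $\widehat\theta=\widehat\theta(x,y)$ is given by (2.1) with $\widehat\Psi$ in place of $\Psi$. The infimum of an empty set is $+\infty$. We write

$$d=p+q-1,\qquad \rho=\frac{2}{d+2}=\frac2{p+q+1}.$$

## 3 The Limit Distribution of the DEA Estimator

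We begin with the coordinates of KSW, in which the frontier is a graph. Fix an orthonormal basis $z^{(1)},\dots,z^{(p-1)}$ of the orthogonal complement of $x$. Represent $(x',y')$ by $(u,\gamma)\in\mathbb R^d\times\mathbb R$, where

$$x'=\gamma\frac{x}{\|x\|}+\sum_j\zeta_jz^{(j)},\qquad u=(\zeta,\ y'-y),$$

and put $g(u)=\inf\{\gamma\mid(u,\gamma)\in\Psi\}$.

The proof uses only the following property of the sampling density. Let $\lambda>0$ and let $H$ be a positive semidefinite $d\times d$ matrix. A probability density $\varphi$ on $\mathbb R^d\times\mathbb R$ is *of type $(\lambda,H)$* if there is a convex function $G:\mathbb R^d\to[0,\infty]$ such that

- $G(u)=u^THu+o(\|u\|^2)$ as $u\to0$;
- $\varphi(u,t)=0$ when $t<G(u)$;
- $\varphi(u,t)\to\lambda$ as $(u,t)\to0$ with $t\ge G(u)$.

**Lemma 1.** *Under Assumptions 1–6, $g(0)=\theta\|x\|$ and $g$ is twice continuously differentiable near $0$. Define*

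$$t=\frac{\gamma-g(0)-\nabla g(0)^Tu}{g(0)},\qquad H=\frac{g''(0)}{2g(0)},\qquad\lambda=g(0)f(\theta x,y).\tag{3.1}$$

*In the affine coordinates $(u,t)$, the point $(\beta x,y)$ becomes $(0,\beta/\theta-1)$. The observations have a density of type $(\lambda,H)$, with a function $G$ for which $\Psi=\{t\ge G(u)\}$.*

**Proof.** The set $\Psi$ is closed, convex, contained in $\{\gamma\ge0\}$ and stable under increasing $\gamma$. Hence $g$ is convex and $\Psi=\{\gamma\ge g(u)\}$. The point $(\beta x,y)$ has $u=0$ and $\gamma=\beta\|x\|$, which gives $g(0)$ and the stated coordinates.

The identity $\theta(\beta x',y')=\theta(x',y')/\beta$ carries Assumption 6 to a neighborhood of $(\theta x,y)$. It also shows that the derivative of $\theta(\cdot,\cdot)$ in $\gamma$ at that point is $-1/g(0)\ne0$. Since $\Psi=\{\theta(\cdot,\cdot)\le1\}$ in this neighborhood, the implicit function theorem gives the smoothness of $g$.

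Take $G(u)=[g(u)-g(0)-\nabla g(0)^Tu]/g(0)$. The density in the coordinates $(u,t)$ is $g(0)f$, so Taylor's formula and Assumption 5 give the remaining claims. ∎

For points $(u_1,t_1),\dots,(u_n,t_n)$, let

$$V_n=\min\Big\{\sum_i\alpha_it_i\ \Big|\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \sum_i\alpha_iu_i=0\Big\}.\tag{3.2}$$

This is the height at which the $t$-axis first meets their convex hull.

We next define the limit variable. Let $B$ be the open unit ball of $\mathbb R^d$, let $\kappa$ be its volume, and put $c=2\kappa/(d+2)$. For $v=(v_0,\dots,v_d)\in(\mathbb R^d)^{d+1}$, let $D(v)$ be the absolute determinant of the matrix with rows $(1,v_i^T)$. The simplex $\operatorname{conv}(v)$ has volume $D(v)/d!$.

If the $v_i$ are independent and uniform on $B$, these rows are independent, with second-moment matrix $\operatorname{diag}(1,\frac1{d+2},\dots,\frac1{d+2})$. Expand $D(v)^2$ over pairs of permutations. Only pairs of equal permutations have nonzero expectation, so $E\,D(v)^2=(d+1)!\,(d+2)^{-d}$. Therefore

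$$\nu(v)=\frac{(d+2)^d}{(d+1)!\,\kappa^{d+1}}\,D(v)^2\tag{3.3}$$

is a probability density on $B^{d+1}$. Draw $v$ from $\nu$, then draw $w$ uniformly from $\operatorname{conv}(v)$. Independently, draw $S$ from the Gamma density $s^de^{-s}/d!$. Define

$$W=(1-\|w\|^2)\,(S/c)^{\rho}.\tag{3.4}$$

Let $T$ be the set of tuples $z=((u_0,t_0),\dots,(u_d,t_d))$ for which $0$ is interior to $\operatorname{conv}(u_0,\dots,u_d)$. For $z\in T$, let $L_z$ be the affine function with $L_z(u_i)=t_i$ for all $i$. Let $T_+\subset T$ consist of the tuples with $t_i>\|u_i\|^2$ for all $i$. Put

$$m(L)=\int_{\mathbb R^d}\big(L(u)-\|u\|^2\big)_+\,du,\qquad\psi(z)=\frac{e^{-m(L_z)}}{(d+1)!}\ \text{ on }T_+,\tag{3.5}$$

and $\psi=0$ elsewhere.

**Lemma 2.** *The function $\psi$ is a probability density. If $z$ has this density, then $L_z(0)$ is distributed as $W$.*

**Proof.** For $z\in T_+$, complete the square:

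$$L_z(u)-\|u\|^2=r^2-\|u-a\|^2,\qquad r>0,\ a\in\mathbb R^d.$$

Set $v_i=(u_i-a)/r$ and $w=-a/r$. The map $z\mapsto(r,v,w)$ is a bijection from $T_+$ onto the set where $r>0$, $v\in B^{d+1}$ and $w$ is interior to $\operatorname{conv}(v)$. Integration in polar coordinates and evaluation at $0$ give

$$m(L_z)=c\,r^{d+2},\qquad L_z(0)=r^2(1-\|w\|^2).$$

We compute the Jacobian in two steps. For fixed $u_0,\dots,u_d$, we have $t_i=(r^2-\|a\|^2)+2a^Tu_i$. Thus $(r,a)\mapsto(t_0,\dots,t_d)$ has Jacobian $2^{d+1}r\,D(u_0,\dots,u_d)=2^{d+1}r^{d+1}D(v)$. For fixed $r$, the map $(w,v)\mapsto(a,u_0,\dots,u_d)$ has Jacobian $r^{d(d+2)}$. With $s=c\,r^{d+2}$, it follows that

$$dz=2^{d+1}r^{d^2+3d+1}D(v)\,dr\,dv\,dw=\frac{(d+2)^d}{\kappa^{d+1}}\,s^dD(v)\,ds\,dv\,dw.$$

Consequently

$$\psi(z)\,dz=\frac{s^de^{-s}}{d!}\,ds\ \cdot\ \nu(v)\,dv\ \cdot\ \frac{\mathbf 1\{w\in\operatorname{conv}(v)\}}{D(v)/d!}\,dw.$$

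The right side is the joint law of $(S,v,w)$, and $r^2=(s/c)^\rho$. ∎

The following proposition contains the whole asymptotic argument.

**Proposition 1.** *Let $(u_1,t_1),\dots,(u_n,t_n)$ be iid with a density $\varphi$ of type $(\lambda,H)$, where $H$ is positive definite. Put $\sigma=(\sqrt{\det H}/\lambda)^\rho$. Then*

*(a) the law of $n^\rho V_n$ converges in total variation to that of $\sigma W$;*

*(b) there are random vectors $b_n\xrightarrow{p}0$ such that, with probability tending to one, $t_i\ge V_n+b_n^Tu_i$ for all $i\le n$.*

**Proof.** *Rescaling.* Let $\varepsilon=(\sigma n^{-\rho})^{1/2}$, and replace each point $(u,t)$ by $(H^{1/2}u/\varepsilon,\ t/\varepsilon^2)$. The value of (3.2) becomes $n^\rho V_n/\sigma$. The new density and boundary are given by

$$n\varphi_n(u,t)=\lambda^{-1}\varphi(\varepsilon H^{-1/2}u,\ \varepsilon^2t),\qquad G_n(u)=\varepsilon^{-2}G(\varepsilon H^{-1/2}u).$$

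Thus $G_n(u)\to\|u\|^2$ uniformly on bounded sets, and $n\varphi_n(u,t)\to\mathbf 1\{t>\|u\|^2\}$ whenever $t\ne\|u\|^2$. On any bounded set, $n\varphi_n\le2$ for large $n$.

Fix an affine function $L$ with $L(0)>0$, and let $\pi_n(L)$ be the probability of $\{t\le L(u)\}$ under $\varphi_n$. Choose $R>0$ such that $\|u\|^2\ge L(u)+1$ on the sphere $\|u\|=R$. For large $n$, the convex function $G_n-L$ is negative at $0$ and positive on this sphere, hence positive outside it. The sets $\{G_n(u)\le t\le L(u)\}$ therefore lie in a fixed bounded set, and bounded convergence gives

$$n\,\pi_n(L)\to m(L).\tag{3.6}$$

*The optimal basis.* Call a set $I$ of $d+1$ indices *optimal* if its points form a tuple $z\in T$ and all the other points lie strictly above the graph of $L_I:=L_z$. In that case every feasible $\alpha$ in (3.2) satisfies

$$\sum_i\alpha_it_i=L_I(0)+\sum_{i\notin I}\alpha_i\big(t_i-L_I(u_i)\big).$$

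So the minimum is $L_I(0)$. It is attained only by the barycentric coordinates of $0$ in the simplex indexed by $I$, and these are all positive. Hence $I$ is the support of the unique minimizer, and at most one set is optimal.

Summing over the $\binom n{d+1}$ disjoint possibilities, we obtain, for every Borel set $\mathcal E$ of affine functions,

$$\operatorname{Prob}(\text{an optimal }I\text{ exists and }L_I\in\mathcal E)=\int\mathbf 1\{L_z\in\mathcal E\}\,\psi_n(z)\,dz,\tag{3.7}$$

where $\psi_n=0$ outside $T$ and

$$\psi_n(z)=\binom n{d+1}\big(1-\pi_n(L_z)\big)^{n-d-1}\prod_{i=0}^d\varphi_n(u_i,t_i),\qquad z\in T.$$

In particular, $\int\psi_n\le1$.

*Passing to the limit.* For $z\in T_+$ we have $L_z(0)>0$, so (3.6) gives $\psi_n(z)\to\psi(z)$. By Lemma 2, $\int\psi=1\ge\int\psi_n$. As in Scheffé (1947), dominated convergence with majorant $\psi$ now yields

$$\int|\psi_n-\psi|\le2\int(\psi-\psi_n)_+\to0.$$

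By (3.7), an optimal set exists with probability tending to one, and the law of $L_I$ converges in total variation to that of $L_z$ under $\psi$. Evaluating at $0$ and using Lemma 2 proves (a).

The gradient of $L_I$ is bounded in probability. In the original coordinates it becomes $b_n=\varepsilon H^{1/2}\nabla L_I$, which proves (b); take $b_n=0$ when there is no optimal set. ∎

KSW express the limit through two families of events. From now on, $V_n$ refers to the observations in the coordinates (3.1). The first family is

$$A[\delta,n]=\{n^\rho V_n\le\delta\}.$$

For the second, let $(\tilde u_j,\vartheta_j)$, $j\ge1$, be iid uniform on $[-1,1]^d\times[0,1]$. Let $\widetilde V_k$ be the value of (3.2) for the points $(\tilde u_j,\ \tilde u_j^TH\tilde u_j+\vartheta_j)$, $j\le k$, and put

$$U[\gamma,k]=\{\widetilde V_k\le\gamma\},\qquad\tau(h)=2^dh^{d+2}.$$

Lemma A1 confirms that these are the events of KSW, and that $\lambda$ is their $\bar f_x(1,0,y)$.

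**Theorem 1.** *Suppose that Assumptions 1–6 hold and that the matrix $H$ in (3.1) is nonsingular. Let $\sigma=(\sqrt{\det H}/\lambda)^\rho$ and $F_x(\delta)=\operatorname{Prob}(\sigma W\le\delta)$. Then*

*(a) $F_x$ is a continuous distribution function, strictly increasing on $[0,\infty)$, with $F_x(0)=0$ and $F_x(\delta)<1$ for every real $\delta$;*

*(b) the law of $n^\rho(\widehat\theta/\theta-1)$ converges in total variation to that of $\sigma W$, and in particular*

$$\sup_\delta\left|\operatorname{Prob}\left[n^{\frac2{p+q+1}}\left(\frac{\widehat\theta(x,y)}{\theta(x,y)}-1\right)\le\delta\right]-F_x(\delta)\right|\to0;$$

*(c) for every real $\delta$,*

$$F_x(\delta)=\lim_{n\to\infty}\operatorname{Prob}(A[\delta,n]),\tag{3.8}$$

$$F_x(\delta)=\lim_{k\to\infty}\operatorname{Prob}\Big(U\big[\delta\,(2^d\lambda/k)^\rho,\ k\big]\Big),\tag{3.9}$$

$$F_x(\delta)=\lim_{h\to\infty}\sum_{k=1}^\infty\operatorname{Prob}\Big(U\Big[\frac\delta{h^2},k\Big]\Big)\frac{(\tau(h)\lambda)^k}{k!}e^{-\tau(h)\lambda}.\tag{3.10}$$

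**Proof.** (a) In (3.4), the factor $(S/c)^\rho$ has a positive density on $(0,\infty)$, and the other factor is positive and independent of it. So $W$ also has a positive density on $(0,\infty)$.

(b) By Lemma 1 and Proposition 1(a), it suffices to show that $\widehat\theta/\theta-1=V_n$ with probability tending to one. Since $\widehat\Psi$ contains the convex hull of the sample, $\widehat\theta/\theta-1\le V_n$ always holds.

For the reverse inequality, let $e$ be one of the $p+q$ unit vectors that increase an input or decrease an output. Let $(u_e,t_e)\ne0$ be this direction in the coordinates (3.1). By Assumption 3, $(\theta x,y)+se\in\Psi$ for small $s>0$, that is, $st_e\ge G(su_e)$. If $u_e\ne0$, the right side is positive because $H$ is positive definite. If $u_e=0$, then $t_e\ge0$ and $t_e\ne0$. In both cases $t_e>0$.

By Proposition 1(b), with probability tending to one, the half-space $\{t\ge V_n+b_n^Tu\}$ contains the sample and $t_e\ge b_n^Tu_e$ for every $e$. The half-space is then stable under moving in the directions $e$, so it contains $\widehat\Psi$. Taking $u=0$ gives $\widehat\theta/\theta-1\ge V_n$.

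(c) Equation (3.8) follows from Proposition 1(a). The points defining $\widetilde V_k$ have a density of type $(2^{-d},H)$, with $G(u)=u^THu$. The same proposition therefore gives

$$N_k:=\Big(\frac k{2^d\lambda}\Big)^\rho\,\widetilde V_k\ \xrightarrow{d}\ \sigma W,$$

which is (3.9).

Finally, let $K$ be an independent Poisson variable with mean $\mu=\tau(h)\lambda$. Since $h^2=(\mu/(2^d\lambda))^\rho$, the series in (3.10) equals $\operatorname{Prob}(K\ge1,\ (\mu/K)^\rho N_K\le\delta)$. As $h\to\infty$, we have $K\to\infty$ and $K/\mu\to1$ in probability. Independence gives $N_K\xrightarrow{d}\sigma W$, and (3.10) follows from Slutsky's lemma and (a). ∎

The law of $W$ depends only on $p+q$, so the frontier and the density enter only through $\sigma$. For $p=q=1$, formula (3.4) reads $W=(1-w^2)(3S/4)^{2/3}$, where $w$ has density $\frac34(1-w^2)$ on $(-1,1)$ and $S$ has density $se^{-s}$.

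## 4 Two Corrections to the Original Statement

Theorem 1 contains every assertion of Theorem 2 of KSW, with two changes. Neither can be avoided.

The first is the factor $2^d$ in (3.9), which is absent from equation (3.18) of KSW. It is the volume of $[-1,1]^d$, and it is lost in their proof when $k=\tau(h)\lambda$ is solved for $h$. By (3.9), their formula evaluates to $F_x(2^{-d\rho}\delta)$. By Theorem 1(a), this is strictly smaller than $F_x(\delta)$ for every $\delta>0$. Their series (3.10) is correct as printed.

The second is the hypothesis that $H$ is nonsingular. KSW use this property, but deduce it from strict convexity in their Lemma 1(b). That deduction fails. For example, let $p=q=1$ and

$$\chi(y')=(y'-1)^4+4y'-1,\qquad\Psi=\{(x',y')\mid y'\ge0,\ x'\ge\chi(y')\}.$$

Sample uniformly from $\{\frac12\le y'\le\frac32,\ \chi(y')\le x'\le\chi(y')+1\}$, and take $(x,y)=(\frac72,1)$. The frontier $\chi$ is smooth, increasing and strictly convex, with $\chi(0)=0$, and Assumptions 1–6 hold. Nevertheless $H=0$.

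The next result, proved in the appendix, shows that the theorem fails whenever $H$ is singular.

**Proposition 2.** *If Assumptions 1–6 hold and $H$ is singular, then $n^\rho(\widehat\theta/\theta-1)\xrightarrow{p}0$.*

Under Assumptions 1–6, nonsingularity of $H$ is thus necessary and sufficient for a continuous limit distribution at the rate $n^\rho$.

## 5 Conclusions

Under Assumptions 1–6 and nonsingular curvature, the limit distribution of the DEA estimator follows from one exact formula for the optimal basis and one integral. Because the integral equals one, pointwise convergence of densities is enough. It gives convergence in total variation to an explicit law, and continuity of that law needs no separate estimate. We have not treated the bootstrap theorems of KSW or the uniform rate in their Theorem 1(b), neither of which is needed for the limit theorem.

## A Appendix

**Proof of Proposition 2.** Fix $\eta>0$ and replace each transformed observation $(u_i,t_i)$ by $(u_i,\ t_i+\eta\|u_i\|^2)$. This map preserves Lebesgue measure, and the new points have a density of type $(\lambda,H+\eta I_d)$, with boundary $G(u)+\eta\|u\|^2$. Let $V_n^\eta$ be their value of (3.2). Since $\widehat\Psi\subset\Psi$ and no point has been lowered,

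$$0\le\widehat\theta/\theta-1\le V_n\le V_n^\eta.$$

For $\delta>0$, Proposition 1(a) gives

$$\limsup_{n\to\infty}\operatorname{Prob}\big[n^\rho(\widehat\theta/\theta-1)>\delta\big]\le\operatorname{Prob}\Big[\big(\sqrt{\det(H+\eta I_d)}/\lambda\big)^\rho\,W>\delta\Big].$$

Because $\det H=0$, the right side tends to zero as $\eta\downarrow0$. ∎

**Lemma A1.** *Under Assumptions 1–6, the events $A[\delta,n]$ and $U[\gamma,k]$ agree with those of KSW up to null sets, and $\lambda=\bar f_x(1,0,y)$.*

**Proof.** The function $g_x(\sum_j\zeta_jz^{(j)},y')$ of KSW is our $g(\zeta,y'-y)$. Their definition of $U[\gamma,k]$, in their equations (3.12)–(3.13), is then ours with the quadratic form $u^THu$ written in blocks.

Let $\theta_i=\theta(X_i,Y_i)$, which is positive almost surely. The point $(\theta_iX_i,Y_i)$ lies on the graph of $g$. Otherwise we could subtract a small multiple of the strictly positive vector $x$ from its inputs and stay in $\Psi$, and Assumption 3 would contradict the minimality of $\theta_i$. Hence the coordinates of $(X_i,Y_i)$ satisfy

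$$\gamma_i=g(\theta_i\zeta_i,\ Y_i-y)/\theta_i.\tag{A.1}$$

By (A.1), the event $A[\delta,n]$ of KSW requires convex weights with $\sum_i\alpha_iu_i=0$ and $\sum_i\alpha_i\gamma_i/g(0)-1\le\delta n^{-\rho}$. Under the first constraint, the left side of the second equals $\sum_i\alpha_it_i$. This is our event.

Finally, $\bar f_x$ is the density of $(\theta_i,\zeta_i,Y_i)$. By (A.1), it equals $f$ times $|\partial\gamma_i/\partial\theta_i|$ near $(1,0,y)$, and this derivative has absolute value $g(0)$ at $(1,0,y)$. ∎
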